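\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{The Exact Data Rate for Leader-Following Consensus under Non-Consistent, Unacknowledged Packet Dropouts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article determines the bit rate that identical, controllable, disturbance-free linear agents need in order to converge to a leader over an unreliable directed network. The leader has no incoming links, time is slotted, and each agent broadcasts at most $C$ bits per second. Dropouts and bounded delays may differ from link to link, and no packet is acknowledged. All that is known about the dropouts is that each link works in a long-run fraction at least $\alpha$ of the slots. Let $h$ be the topological entropy of the agent dynamics, let $D$ be the largest hop distance from the leader, and let $g\in(0,1)$ solve $g(1+\ln(1/g))=\alpha$. If $h<\alpha^{D-1}gC$, a deterministic protocol with sufficiently long packets achieves consensus. If $h>\alpha^{D-1}gC$, no protocol can guarantee consensus, whether it is event-triggered or not. The same formula gives the optimal exponential rate of convergence. Consistent dropouts together with acknowledgments replace $g$ by $\alpha$. Consistency alone gives no gain, and the gain from acknowledgments alone vanishes when the leader feeds many separate branches. For single integrators we also find, up to a constant factor, the rates that one protocol can attain simultaneously for all bounds on the number of successive dropouts.
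\end{abstract}

\section{Introduction}

Limited bandwidth is the main motivation for event-triggered consensus \cite{Seyboth13}, \cite{Nowzari19}, and networks with little bandwidth also tend to delay and lose packets. Garcia, Cao, and Casbeer \cite{Garcia15} treated these effects together. Their dropouts and delays are \textit{non-consistent}: one broadcast may have a different fate on each link. The sender is not told the outcome. They proved that single integrators reach consensus if the number of successive dropouts is bounded and the delays are small. They obtained a stronger conclusion for consistent dropouts with acknowledgment (ACK) messages, and they left linear dynamics for future work. Their packets carry real numbers, so the question of how much bandwidth such a network needs was not addressed.

For one plant and one channel, the answer is given by data-rate theorems \cite{Nair07}. Suppose that a channel of bit rate $C$ delivers packets independently with probability $\alpha$. An undisturbed plant of entropy $h$ can then be observed almost surely if $h<\alpha C$ \cite{Tatikonda04}, and ACKs are not needed for this \cite{Matveev07}. Worst-case finite-state channels lead to zero-error capacities \cite{Saberi22}. A weaker assumption, which also covers jamming, restricts only the long-run fraction of losses \cite{Cetinkaya17}. Sufficient bit rates under jamming were obtained in \cite{Feng21} for one loop with ACKs. For multi-agent systems, sufficient bit rates are known for reliable links \cite{You11} and for attacks that interrupt all links at once \cite{Feng22}. In these last three works the sender knows what its receivers hold. This knowledge is missing in the setting of \cite{Garcia15}.

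In the present paper we find the exact threshold in that setting, for linear agents and for every directed graph with a leader that has no incoming links. If each link works in a long-run fraction at least $\alpha$ of the time slots, the critical entropy is
\begin{align}
\alpha^{D-1}g\,C,\qquad\text{where}\qquad g\Big(1+\ln\frac1g\Big)=\alpha \label{eq:intro}
\end{align}
and $D$ is the largest distance from the leader. The upper bound holds for every packet length, and it is approached with long packets. The loss is large even for one hop. Dropping one percent of the packets costs about fourteen percent of the bit rate, and $\alpha/g$ is unbounded as $\alpha\to0$. We also show that the two extra assumptions in \cite{Garcia15}, consistency and ACKs, together replace $g$ by $\alpha$, and that neither does so alone.

The closest work is in coding theory. Efremenko and Zamir \cite{Efremenko24} study single-link binary codes in which every long prefix of the codeword reveals a proportional prefix of the message, despite a fraction of order $\epsilon$ of adversarial errors. For small $\epsilon$ they show that the loss in rate is of order $\sqrt\epsilon$, up to a doubly logarithmic factor. Their adversary differs from ours, but \eqref{eq:intro} shows the same square-root effect. Erasure codes with nested deadlines are studied in \cite{Tekin12}. Our proofs use three known tools: the division of packets into fields, as in priority encoding \cite{Albanese96}; greedy deletion codes \cite{Guruswami17}; and the converse for degraded broadcast channels with feedback \cite{ElGamal78}. The new ingredients are a scale-invariant family of loss patterns, a code that matches it exactly, and a relaying rule that forwards data before it can be decoded. To our knowledge, \eqref{eq:intro} is new even for a single link.

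Section~\ref{sec:pre} states the problem and Section~\ref{sec:main} proves the main result. Section~\ref{sec:ack} considers ACKs. Section~\ref{sec:mansd} treats an unknown bound on successive dropouts when $\alpha$ is not known either. Section~\ref{sec:ex} gives an example and Section~\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}

\textit{Notation}. We write $y^+=\max\{y,0\}$. Entropy $H$ and mutual information $I$ are measured in bits. The function $\psi(y)=y(1+\ln(1/y))$ increases from $0$ to $1$ on $(0,1]$. For $\alpha\in(0,1)$, the solution of $\psi(g)=\alpha$ in $(0,1)$ is denoted by $g$. It satisfies
\begin{align}
0<g<\alpha,\qquad \frac{\alpha-g}{\ln(1/g)}=g. \label{eq:g}
\end{align}

\subsection{Graph Theory}

The network is a directed graph $\mathcal G$ on the agents $1,\dots,N$, with $N\ge2$. A link $(i,j)$ means that $j$ can hear $i$. Throughout the paper, agent $1$ is a \textit{leader}: it has no incoming links and it has a directed path to every other agent. The other agents are \textit{followers}. The \textit{depth} of an agent is the length of a shortest path to it from the leader, and $D$ is the largest depth. For each follower we fix a \textit{parent}, which is an in-neighbor whose depth is smaller by one. Links among the followers are otherwise arbitrary.

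\subsection{Problem Statement}

The agents obey
\begin{align}
\dot x_i(t)=Ax_i(t)+Bu_i(t),\qquad x_i(t)\in\mathbb R^n,\qquad u_1\equiv0, \label{eq:agents}
\end{align}
where $(A,B)$ is controllable. Each agent measures its own state only. We choose coordinates in which $A$ is in real Jordan form, and we let $a_\nu$ be the real part of the eigenvalue associated with coordinate $\nu$. For $\lambda\ge0$ define
\begin{align}
h(\lambda)=\frac1{\ln2}\sum_{\nu=1}^n(a_\nu+\lambda)^+ .
\end{align}
Thus $h(0)$ is the topological entropy of $A$. Communication is restricted in three ways.

\begin{enumerate}
\item \textit{Bandwidth.} The bit rate $C$ is given. The designer chooses a packet length $b$, and time is divided into slots $k=1,2,\dots$ of length $T=b/C$. At the start of each slot, each agent takes one of $2^b$ \textit{actions}: it stays silent or it broadcasts one of $2^b-1$ packets.
\item \textit{Dropouts.} Each link $e$ has its own set $S_e$ of \textit{open} slots. A packet is lost on $e$ if and only if it is sent in a slot outside $S_e$.
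\item \textit{Delays.} A packet sent in an open slot $k$ arrives at the end of one of the slots $k,\dots,k+d$. The delay may depend on the packet and on the link. The bound $d$ is any known non-negative integer.
\end{enumerate}

A \textit{channel} is a choice of all open sets and all delays. It is \textit{$\alpha$-admissible} if
\begin{align}
\liminf_{k\to\infty}\frac{|S_e\cap[1,k]|}{k}\ge\alpha\qquad\text{for every link }e. \label{eq:adm}
\end{align}
Its dropouts are \textit{consistent} if all links leaving the same agent have the same open set. It has a Maximum Allowable Number of Successive Dropouts (MANSD) $\rho-1$ if, on every link, any $\rho$ consecutive slots include an open one. For agents that transmit in every slot, this is the dropout assumption of \cite{Garcia15}.

A \textit{protocol} consists of measurable causal rules that compute the action and the input of each agent from its own past states and the packets it has received. Receivers know who sent each packet. The rules may depend on $\mathcal G$, $A$, $B$, $\alpha$, and $d$, and they may use a common clock and a common random seed. In particular, any event-triggering rule that is evaluated once per slot is allowed. There are no ACKs except in Section~\ref{sec:ack}.

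A protocol \textit{achieves consensus with rate} $\lambda\ge0$ on a channel if, for all initial states,
\begin{align}
\lim_{t\to\infty}e^{\lambda t}\|x_i(t)-x_1(t)\|=0,\qquad i=2,\dots,N, \label{eq:cons}
\end{align}
almost surely with respect to the seed. The case $\lambda=0$ is asymptotic consensus. No uniformity over channels or initial states is required.

\section{Consensus without acknowledgments}\label{sec:main}

\begin{theorem}\label{th:main}
Consider agents \eqref{eq:agents} on a graph with a leader and largest depth $D$. Let $\alpha\in(0,1)$ and $\lambda\ge0$.

(i) If $h(\lambda)<\alpha^{D-1}gC$, then for every sufficiently large $b$ there is a deterministic protocol that achieves consensus with rate $\lambda$ on all $\alpha$-admissible channels.

(ii) If $h(\lambda)>\alpha^{D-1}gC$, then no protocol, with any $b$, achieves consensus with rate $\lambda$ on all $\alpha$-admissible channels. Moreover, there is a finite $\rho$ such that every protocol fails on some $\alpha$-admissible channel with MANSD $\rho-1$, consistent dropouts, and no delay.
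\end{theorem}

Two lemmas are needed. The first is the usual translation between control and information \cite{Nair07}. Let $z=x_1(0)$. Let $W(t)$ list, for each $\nu$, the first $\lfloor(a_\nu+\lambda)^+t/\ln2\rfloor$ binary digits of the fractional part of $z_\nu$. A communication scheme \textit{delivers streams at rate} $r$ on a channel if, for every infinite binary sequence held by the leader, every follower knows its first $\lfloor rt\rfloor$ bits at all sufficiently large times $t$.

\begin{lemma}\label{le:red}
(a) If a scheme delivers streams at a rate $r>h(\lambda)$ on a class of channels, then consensus with rate $\lambda$ can be achieved on that class.

(b) Let $z$ be uniform on $[0,1)^n$. Then $H(W(t))=h(\lambda)t+O(1)$. Suppose that, along a sequence of times $t\to\infty$, the vector $\hat x_t$ is a function of a random variable $\zeta_t$ and $\Pr(\|\hat x_t-e^{At}z\|>e^{-\lambda t})\to0$. Then $H(W(t)\mid\zeta_t)=o(t)$ along that sequence.
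\end{lemma}

\textit{Proof}. (a) Choose $\lambda'>\lambda$ with $h(\lambda')<r$. The leader's stream starts with a finite self-delimiting description of the integer parts of $z$. It continues with the digits of $z$ in the order in which they enter $W(t)$, with $\lambda'$ in place of $\lambda$, and it is padded with zeros if it is finite. Let $\hat z_i(t)$ be the truncation of $z$ given by the longest prefix that follower $i$ knows, or zero if the integer parts are not yet known. For large $t$, its error in coordinate $\nu$ is at most $2e^{-(a_\nu+\lambda')t}$. Hence $\|e^{At}(\hat z_i(t)-z)\|=O(t^ne^{-\lambda't})$. Choose $K$ so that $A+BK+\lambda'I_n$ is Hurwitz, and apply $u_i=K(x_i-e^{At}\hat z_i)$. Then
\[
\tfrac{d}{dt}(x_i-x_1)=(A+BK)(x_i-x_1)+BKe^{At}(z-\hat z_i),
\]
and \eqref{eq:cons} follows by variation of constants.

(b) The digits are independent and uniform, which gives the first claim. If $\|\hat x_t-e^{At}z\|\le e^{-\lambda t}$, then coordinate $\nu$ of $e^{-At}\hat x_t$ is within $O(t^ne^{-(a_\nu+\lambda)t})$ of $z_\nu$. So, with probability tending to one, $W(t)$ belongs to a list that is determined by $\zeta_t$ and whose size is polynomial in $t$. Fano's inequality gives $H(W(t)\mid\zeta_t)\le1+O(\log t)+o(1)\cdot O(t)$. $\square$

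The second lemma concerns receivers that see nested random subsets of the slots. Its proof is the degraded broadcast argument of \cite{ElGamal78}, applied to time-varying erasures.

\begin{lemma}\label{le:bc}
Let $z$, $Z$, $\xi_1,\xi_2,\dots$ be independent, with each $\xi_k$ uniform on $(0,1)$, and write $\xi=(\xi_k)_{k\ge1}$. Let $X_k$ be a function of $(z,Z,\xi_1,\dots,\xi_{k-1})$ with at most $2^b$ values. Let $W_0,\dots,W_M$ be finite-valued functions of $z$, where $W_0$ is constant and $W_{m-1}$ is a function of $W_m$. For $k\le\bar k$, let $0\le\pi_1(k)\le\dots\le\pi_M(k)\le1$. Put $Y_{m,k}=X_k$ if $\xi_k\le\pi_m(k)$ and $Y_{m,k}=*$ otherwise, and put $Y_m=(Y_{m,k})_{k\le\bar k}$. Then, for all $\mu_1,\dots,\mu_M\ge0$,
\begin{align}
\sum_{m=1}^M\mu_m\,I(W_m;Y_m\mid W_{m-1},Z,\xi)\le b\sum_{k\le\bar k}\max_m\mu_m\pi_m(k). \label{eq:bc}
\end{align}
\end{lemma}

\textit{Proof}. Let a superscript $<k$ denote the entries before slot $k$, and let $Y_0$ be constant. Define
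\[
\chi_m(k)=H(X_k\mid W_m,Y_m^{<k},Z,\xi^{<k}).
\]
The variables in the condition for $m$ determine those for $m-1$. Therefore $b\ge\chi_0(k)\ge\dots\ge\chi_M(k)\ge0$. The variables $\xi_k,\xi_{k+1},\dots$ are independent of $(z,Z,\xi^{<k})$, so the chain rule gives
\begin{align*}
I(W_m;Y_m\mid W_{m-1},Z,\xi)&=\sum_k\pi_m(k)\,I(W_m;X_k\mid W_{m-1},Y_m^{<k},Z,\xi^{<k})\\
&\le\sum_k\pi_m(k)\big(\chi_{m-1}(k)-\chi_m(k)\big).
\end{align*}
For each $k$, the differences are non-negative and their sum over $m$ is at most $b$. Multiplying by $\mu_m$ and summing over $m$ gives \eqref{eq:bc}. $\square$

\textit{Proof of Theorem \ref{th:main}(i)}. By Lemma~\ref{le:red}(a), it is enough to deliver streams at a rate greater than $h(\lambda)$.

\textit{Parameters:} Let $V=1/g$. Choose a rational $\beta\in(g,\alpha)$ and a positive integer $L$ such that, with $\omega=V^{1/L}$,
\begin{align}
h(\lambda)<C\beta^{D-1}\frac{\beta-g}{L(\omega-1)}. \label{eq:par}
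\end{align}
This is possible because, by \eqref{eq:g}, the right side tends to $\alpha^{D-1}gC$ as $\beta\to\alpha$ and $L\to\infty$. Choose a positive integer $s$ such that $s_\ell=s\beta^\ell$ is an integer for $0\le\ell<D$.

A packet contains its slot number modulo $d+1$ and $L$ \textit{fields}. Each field is either marked blank or holds up to $s$ \textit{letters} of $w$ bits. The slot number, the marks, and one bit that distinguishes packets from silence take a number of bits independent of $b$. We may therefore choose $w$ so that $Lsw/b\to1$ as $b\to\infty$.

A follower listens to its parent only. It recovers the sending slot $k$ of each packet from the header and the arrival time, and it processes the packet at the end of slot $k+d$. Packets are thus processed in the order in which they were sent.

\textit{Code:} For $q=1,2,\dots$ define
\[
P_q=\lceil sV\omega^q\rceil,\qquad Q_q=\lfloor s(\beta V-1)\omega^q\rfloor,\qquad F_q=wQ_q-2DP_q .
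\]
Consider words of $DP_q$ letters. A given word has a common subsequence of length $Q_q$ with at most
\[
\binom{DP_q}{Q_q}^2\,2^{w(DP_q-Q_q)}\le 2^{wDP_q-F_q}
\]
words. Greedy selection therefore gives a code with at least $2^{F_q}$ words in which every subsequence of length $Q_q$ identifies the codeword. The positions of the letters need not be known.

For large $w$ there is a $q_0$ such that $F_q>q$ for all $q\ge q_0$. For $q\ge q_0$, \textit{segment} $q$ consists of the next $F_q-q$ bits of the stream together with a copy of its first $q$ bits. The segment is encoded as a codeword, which is cut into blocks $0,\dots,D-1$ of $P_q$ letters each.

\textit{Transmission and relaying:} An agent of depth $\ell<D$ transmits segment $q$ in field $q\bmod L$, during the slots of the window
\[
J_{\ell,q}=\big(\beta^{-\ell}\omega^q,\ V\beta^{-\ell}\omega^q\big].
\]
Since $V=\omega^L$, windows of the same agent that use the same field are disjoint. Agents of depth $D$ stay silent.

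The \textit{outgoing word} of the leader is block $0$. The outgoing word of a follower of depth $\ell$ consists of the first $Q_q$ letters of the segment that it receives, followed by block $\ell$. In each slot of its window, an agent sends the next $s_\ell$ letters of its outgoing word if it knows them. Otherwise it leaves the field blank. The word is long enough, because a window uses at most $s(V-1)\omega^q+s\le P_q$ letters.

By induction on $\ell$, the outgoing word at depth $\ell$ is a subsequence of the concatenation of blocks $0,\dots,\ell$. Every follower thus receives a subsequence of the codeword. Once it has $Q_q$ letters, it knows the segment and its own complete outgoing word.

\textit{Analysis of the dropouts:} Fix an $\alpha$-admissible channel. Since $\beta<\alpha$, there is an integer $k^*$ such that
\[
|S_e\cap[1,k]|\ge\beta k+d+2\qquad\text{for all links $e$ and all }k\ge k^*.
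\]
Let $q\ge q_0$ satisfy $\omega^q\ge k^*+d+1$. We show by induction on the depth that no agent leaves the field blank during its window for segment $q$. This is clear for the leader. Suppose that it holds for a parent of depth $\ell$, and put $y=\beta^{-\ell}\omega^q$. At most $y$ open slots precede the parent's window. For $k^*\le k\le Vy$, the slots up to $k$ therefore bring the child at least
\begin{align}
s_\ell(\beta k+d+2-y) \label{eq:letters}
\end{align}
letters. For $k=\lfloor Vy\rfloor$ this number is at least $s_\ell(\beta V-1)y\ge Q_q$. So the child decodes the segment by the end of slot $\lfloor Vy\rfloor+d$.

If $\ell+1<D$, let $k$ be a slot of the child's window $J_{\ell+1,q}$. At the start of this slot, the child has processed all slots up to $k-d-1$, and $k-d-1\ge k^*$. If $k-d-1\ge\lfloor Vy\rfloor$, it has decoded the segment. Otherwise, by \eqref{eq:letters}, it has received at least
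\[
s_\ell(\beta k+1-y)\ge s_{\ell+1}(k+1-y/\beta)
\]
letters. Its window has at most $k+1-y/\beta$ slots up to and including $k$. In both cases it knows the letters that are due, which completes the induction.

\textit{Rate:} For a large slot $k$, let $q$ be the largest index with $V\beta^{1-D}\omega^q+d\le k$. Then $\omega^{q+1}>\beta^{D-1}(k-d)/V$. By the end of slot $k$, every follower has decoded all segments up to $q$, except for a fixed finite set of early segments. For large $k$ the bits of these early segments are among the first $q$ bits of the stream, which segment $q$ repeats. Every follower therefore knows a prefix of length at least
\begin{align*}
\sum_{q'=q_0}^{q}(F_{q'}-q')&=s\big(w(\beta V-1)-2DV\big)\frac{\omega^{q+1}}{\omega-1}-O(q^2)\\
&\ge k\beta^{D-1}s\,\frac{w(\beta-g)-2D}{\omega-1}-o(k).
\end{align*}
The elapsed time is $kb/C$. As $b\to\infty$, the resulting rate tends to the right side of \eqref{eq:par}. It exceeds $h(\lambda)$ for all sufficiently large $b$. $\square$

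\textit{Proof of Theorem \ref{th:main}(ii)}. Put $R=\alpha^{1-D}h(\lambda)/C$, so that $R>g$. Choose an integer $M\ge4$ and then an integer $\rho$ such that, with $\eta=N\alpha^{1-D}/\rho$,
\begin{align}
R>g+\frac2{\sqrt M}+\eta\sqrt M. \label{eq:choice}
\end{align}
Suppose that a protocol achieves rate $\lambda$ on all $\alpha$-admissible channels with MANSD $\rho-1$, consistent dropouts, and no delay. We run it on a random channel, with $z$ uniform on $[0,1)^n$ and with the followers starting at zero.

\textit{Random channel:} Let $\theta=(1-M^{-1/2})^{-1}$. Choose numbers $\sigma_v\ge1$, $v=1,2,\dots$, with $\sigma_{v+1}/\sigma_v\to\infty$ and $g\sigma_{v+1}>\theta^M\alpha^{-D}\sigma_v$. In \textit{epoch} $v$ we write $k_m=\sigma_v\theta^m$ for $m=1,\dots,M$. Let $\xi_1,\xi_2,\dots$ be independent and uniform on $(0,1)$. \textit{Attack} $m$ of epoch $v$ closes the following slots:
\begin{enumerate}
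\item[(a)] on every link leaving the leader, the slots $k\le k_m$ with $\xi_k>gk_m/k$;
\item[(b)] on every link leaving an agent of depth $\ell\in\{1,\dots,D-1\}$, the slots in the interval $(\alpha^{1-\ell}k_m,\ \alpha^{-\ell}k_m]$.
\end{enumerate}
Multiples of $\rho$ are exempt and stay open. In each epoch, one attack is chosen uniformly and independently. All slots that are not closed in this way are open. Different epochs act on disjoint intervals of time. The channel has consistent dropouts and MANSD $\rho-1$.

\textit{Admissibility:} Consider attack $m$ alone. For $gk_m<k\le k_m$, the expected number of slots up to $k$ that rule (a) leaves open is at least
\[
\int_0^k\min\{1,gk_m/y\}\,dy-1=k\,\psi(gk_m/k)-1\ge\alpha k-1 .
\]
Rule (a) closes no slot outside this range, so the bound $\alpha k-1$ holds for all $k$. Rule (b) also leaves at least $\alpha k-1$ of the first $k$ slots open on each link. For $g\sigma_v\le k<g\sigma_{v+1}$, the epochs other than $v$ close only $o(k)$ of the first $k$ slots. Given the choice of attacks, the slots of a link are closed independently. The strong law of large numbers now shows that \eqref{eq:adm} holds almost surely. By Fubini's theorem, \eqref{eq:cons} holds almost surely.

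\textit{Information available to the followers:} Fix an epoch $v$. Let $Z$ consist of the seed and the choices of attack in the earlier epochs. Let \textit{run} $m$ be the evolution in which epoch $v$ uses attack $m$. The leader receives nothing, so its actions $X_k$ are the same functions of $(z,Z)$ in all $M$ runs. Define $Y_m$ as in Lemma~\ref{le:bc}, with $\bar k=\lfloor k_M\rfloor$ and
\[
\pi_m(k)=\min\{1,gk_m/k\}\ \text{ for }k\le k_m,\qquad\pi_m(k)=0\ \text{ for }k>k_m .
\]
These numbers are non-decreasing in $m$. Let $t_m=T\lfloor\alpha^{1-D}k_m\rfloor$. Let $E_m$ list the actions of all agents in run $m$ in the exempt slots up to time $t_m$. Then $H(E_m)\le\eta bk_m$.

We claim that, in run $m$ and for $1\le\ell\le D$, the variables $(Y_m,E_m,Z,\xi)$ determine the history of all agents of depth at least $\ell$ up to the end of slot $\lfloor\alpha^{1-\ell}k_m\rfloor$. For $\ell=1$, they contain everything that the followers receive from the leader in that period. For the induction step, note that the agents of depth at least $\ell+1$ hear only each other and agents of depth $\ell$. The actions of the latter up to slot $\lfloor\alpha^{1-\ell}k_m\rfloor$ are determined by hypothesis. Their later packets, up to slot $\lfloor\alpha^{-\ell}k_m\rfloor$, are either lost by rule (b) or listed in $E_m$. This proves the claim.

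Let $i$ have depth $D$. In run $m$, the state $x_i(t_m)$ is thus a function of $(Y_m,E_m,Z,\xi)$. Run $m$ is selected with probability $1/M$, and \eqref{eq:cons} holds almost surely. Hence the probability in run $m$ that $\|x_i(t_m)-x_1(t_m)\|>e^{-\lambda t_m}$ tends to zero as $v\to\infty$. With $W_m=W(t_m)$, Lemma~\ref{le:red}(b) gives
\[
H(W_m)=Rbk_m+O(1),\qquad H(W_m\mid Y_m,Z,\xi)\le\eta bk_m+o(k_m).
\]
Let $W_0$ be constant and $k_0=0$. Since $z$ is independent of $(Z,\xi)$,
\begin{align}
I(W_m;Y_m\mid W_{m-1},Z,\xi)\ge Rb(k_m-k_{m-1})-\eta bk_m-o(k_m). \label{eq:need}
\end{align}

\textit{Contradiction:} Apply Lemma~\ref{le:bc} with $\mu_m=1/k_m$. For every $m$ we have $\mu_m\pi_m(k)\le\min\{1/k_1,\,g/k\}$. The right side of \eqref{eq:bc} is therefore at most
\[
b\int_0^{k_M}\min\{1/k_1,\,g/y\}\,dy\le b\big(1+g(M-1)\ln\theta\big).
\]
Also, $(k_m-k_{m-1})/k_m$ equals $1$ for $m=1$ and $M^{-1/2}$ for $m\ge2$. Since $M\ge4$, we have $\ln\theta\le M^{-1/2}+M^{-1}$. Using \eqref{eq:need} and letting $v\to\infty$, we obtain
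\[
R\Big(1+\frac{M-1}{\sqrt M}\Big)-M\eta\le2+g\,\frac{M-1}{\sqrt M}.
\]
The factor that multiplies $R$ is at least $\sqrt M$. Hence
\begin{align}
R\le g+\frac2{\sqrt M}+\eta\sqrt M, \label{eq:final}
\end{align}
which contradicts \eqref{eq:choice}. $\square$

\textit{Remark 1}. From the definition of $g$, we have $g=1-\sqrt{2\epsilon}+O(\epsilon)$ for $\alpha=1-\epsilon$, and $g\sim\alpha/\ln(1/\alpha)$ as $\alpha\to0$. The factor $g$ arises because the leader must keep repairing old data without knowing whether it was lost. The factor $\alpha^{D-1}$ arises from outages that follow one another along a path.

\textit{Remark 2}. The threshold does not depend on the delay bound, on the number of agents, or on the Laplacian spectrum. The packet length required in part (i) depends only on $\alpha$, $D$, $d$, and $h(\lambda)/C$. Apart from the common design parameters, a follower needs to know only its depth and its parent. The codes are obtained by greedy selection, and no claim is made about the cost of decoding them.

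\section{Consensus with acknowledgments}\label{sec:ack}

In this section every agent learns, at the end of each slot and at no cost, which of its outgoing links were open in that slot. By Theorem~\ref{th:main}(ii), consistency does not raise the threshold when such ACKs are absent. The next theorem gives the threshold when both are present. It also shows that ACKs can be almost useless without consistency.

\begin{theorem}\label{th:ack}
Consider agents \eqref{eq:agents} with ACKs, and let $\alpha\in(0,1)$ and $\lambda\ge0$.

(i) Let $\mathcal G$ be any graph with a leader. If $h(\lambda)<\alpha^DC$ and $b$ is sufficiently large, then some protocol achieves rate $\lambda$ on all $\alpha$-admissible channels with consistent dropouts. If $h(\lambda)>\alpha^DC$, then no protocol does.

(ii) Let $\mathcal G$ consist of $M\ge4$ directed paths of length $D$ that start at the leader and are otherwise disjoint. If a protocol achieves rate $\lambda$ on all $\alpha$-admissible channels, then
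\[
h(\lambda)\le\alpha^{D-1}\Big(g+\frac2{\sqrt M}\Big)C .
\]
\end{theorem}

\textit{Proof}. (i) Cut the stream into pieces of $b'=b-1-\lceil\log_2(d+1)\rceil$ bits, so that a piece fits in a packet with the slot header used above. Each agent broadcasts the first piece that it holds and has not yet sent in an open slot. By consistency, that piece reaches all of its children or none of them.

Fix $\beta\in(0,\alpha)$ and a chain of parents. Let $c_\ell(k)$ be the number of pieces that the agent of depth $\ell$ on this chain has sent in open slots up to $k$, with $c_\ell(k)=0$ for $k\le0$. Then $c_0(k)\ge\beta k-O(1)$. For $\ell\ge1$, let $k'\le k$ be the last slot in which that agent had no piece waiting. Slot $1$ is such a slot. The agent uses every open slot in $(k',k]$, so
\[
c_\ell(k)\ge c_{\ell-1}(k'-d-1)+(\beta k-k')^+-O(1).
\]
Since $(\beta k-k')^+\ge\beta^\ell(\beta k-k')$, induction gives $c_\ell(k)\ge\beta^{\ell+1}k-O(1)$. Streams are thus delivered at every rate below $\beta^DCb'/b$, and Lemma~\ref{le:red}(a) applies.

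For necessity, open the leader's links exactly in the slots $k$ with $\lfloor\alpha k\rfloor>\lfloor\alpha(k-1)\rfloor$. On the other links, apply rule (b) of attack $1$ in every epoch, with no exempt slots. This channel is deterministic, consistent, and $\alpha$-admissible. As before, the state at time $t_1$ of an agent of depth $D$ is a function of the seed and of at most $\alpha k_1$ actions of the leader. Lemma~\ref{le:red}(b) gives $Rbk_1\le\alpha bk_1+o(k_1)$, where $R=\alpha^{1-D}h(\lambda)/C$. Hence $h(\lambda)\le\alpha^DC$.

(ii) In every epoch, apply attack $m$ to the links of path $m$. Use the same variables $\xi_k$ for all paths, and use no exempt slots. This channel is almost surely $\alpha$-admissible, as shown above. Let $Z$ be the seed. The ACKs received before slot $k$ are functions of $\xi_1,\dots,\xi_{k-1}$. Thus $X_k$ is a function of $(z,Z,\xi_1,\dots,\xi_{k-1})$, as Lemma~\ref{le:bc} permits. The state at time $t_m$ of the last agent on path $m$ is a function of $(Y_m,Z,\xi)$. So \eqref{eq:need} holds with $\eta=0$, and so does \eqref{eq:final}. $\square$

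\section{Unknown number of successive dropouts}\label{sec:mansd}

We return to the model without ACKs and consider the single integrators of \cite{Garcia15}. If the MANSD $\rho-1$ is known, sending each piece $\rho$ times achieves every rate with $h(\lambda)<C/\rho$, for large $b$. Suppose now that neither $\rho$ nor $\alpha$ is known. The next theorem shows that no single protocol stays within a constant factor of this performance for all $\rho$. A rate proportional to $1/(\rho\ln^2(1+\rho))$, however, is attainable.

\begin{theorem}\label{th:mansd}
Let $A=0$ and $B=I_n$, and let $\mathcal G$ be any graph with a leader. Let $\lambda_1\ge\lambda_2\ge\cdots$ be positive, and put $\Sigma=\sum_{\rho\ge1}h(\lambda_\rho)$. If $\Sigma<C/4$ and $b$ is sufficiently large, then one deterministic protocol achieves, for every $\rho$, consensus with rate $\lambda_\rho$ on all channels with MANSD $\rho-1$. If $\Sigma>2C$, then no protocol does.
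\end{theorem}

\textit{Proof}. Let $r_j=h(\lambda_{2^j})$ for $j\ge0$. By monotonicity,
\begin{align}
\Sigma\le\sum_{j\ge0}2^jr_j\le2\Sigma. \label{eq:cond}
\end{align}

\textit{Sufficiency:} Use pieces of $b'$ bits, as in Theorem~\ref{th:ack}. By \eqref{eq:cond}, for large $b$ there are numbers $\phi_j>r_jT/b'$ with $\sum_j2^{j+1}\phi_j\le1$. Divide time into frames of $f=d+1,d+2,\dots$ slots. The leader keeps one copy of the stream for each level $j$. In the frame of length $f$ it sends, for each $j$, the next $\lfloor f\phi_j\rfloor$ pieces of copy $j$, each in $2^{j+1}$ consecutive slots. An agent of depth $\ell$ repeats this schedule in the frame of length $f+2\ell$, and it stays silent for the pieces that it has missed. The intervening frame absorbs the delays.

If $2^j\le\rho<2^{j+1}$, then no piece of level $j$ is missed. By slot $k$ every follower holds $\phi_jk-o(k)$ such pieces. Streams are therefore delivered at a rate above $r_j\ge h(\lambda_\rho)$. For $A=0$, the stream in Lemma~\ref{le:red}(a) does not depend on the rate, and the gain $K=-(\lambda_1+1)I_n$ serves for every $\rho$.

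\textit{Necessity:} The argument follows the priority encoding bound \cite{Albanese96}, with residue classes as loss patterns. Let $z$ be uniform on $[0,1)^n$, let the followers start at zero, and condition all entropies on the seed. Fix $J$ and a large slot $\bar k$. For $j\le J$, let $W_j$ be the list $W(\bar kT)$ formed with the rate $\lambda_{2^j}$. Let $W_{J+1}$ be constant, and replace $r_{J+1}$ by zero. Then $W_{j+1}$ is a function of $W_j$.

For a residue class $S$ modulo $2^j$, let $X_S$ list the leader's actions in the slots of $S$ up to $\bar k$. Open the leader's links exactly on $S$, and keep all other links open. This channel has MANSD $2^j-1$, so Lemma~\ref{le:red}(b) gives $H(W_j\mid X_S)=o(\bar k)$ for $j\le J$. Consequently,
\[
H(X_S\mid W_{j+1})=H(X_S\mid W_j)+(r_j-r_{j+1})\bar kT+o(\bar k).
\]
Let $\Lambda_j$ be the sum of $H(X_S\mid W_j)$ over the $2^j$ classes modulo $2^j$. Each of these classes is the union of two classes modulo $2^{j+1}$. Subadditivity of entropy gives
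\[
\Lambda_{j+1}\ge\Lambda_j+2^j(r_j-r_{j+1})\bar kT-o(\bar k).
\]
Since $\Lambda_0\ge0$ and $\Lambda_{J+1}\le b\bar k$, letting $\bar k\to\infty$ yields
\[
C\ge\sum_{j=0}^J2^j(r_j-r_{j+1})\ge\frac12\sum_{j=0}^J2^jr_j .
\]
Letting $J\to\infty$ and using \eqref{eq:cond}, we obtain $\Sigma\le2C$. $\square$

\section{Example}\label{sec:ex}

For one hop, the usable fraction of the bit rate is $\alpha$ with consistent dropouts and ACKs, and it is $g$ without ACKs. Some values are as follows.
\begin{center}
\begin{tabular}{c|cccccc}
$\alpha$ & 0.99 & 0.9 & 0.75 & 0.5 & 0.25 & 0.1\\ \hline
$g$ & 0.862 & 0.588 & 0.382 & 0.187 & 0.068 & 0.020
\end{tabular}
\end{center}

Take the six-agent graph of \cite{Garcia15} and remove the link that enters agent $1$. The remaining links are $(1,6)$, $(6,3)$, $(3,2)$, $(2,3)$, $(3,4)$, $(4,5)$, $(5,4)$, and $(5,2)$, so that $D=4$. Let $\dot x_i=x_i+u_i$ be scalar and let $\alpha=0.9$. Then $h(0)\approx1.443$ bits per second and $\alpha^3g\approx0.428$. By Theorem~\ref{th:main}, the critical bit rate for asymptotic consensus is about $3.37$ bits per second, for every delay bound. By Theorem~\ref{th:ack}, consistent dropouts with ACKs lower it to about $2.20$ bits per second.

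\section{Conclusions}\label{sec:con}

For undisturbed linear agents that follow a leader with no incoming links, the critical entropy over links with delivery ratio $\alpha$ and no ACKs is $\alpha^{D-1}gC$. No triggering rule in the slotted model exceeds it, and deterministic protocols with long packets approach it. Consistent dropouts together with ACKs raise it to $\alpha^DC$.

Several questions remain open. The case of equality in Theorem~\ref{th:main} is not decided, and neither is the exact threshold for a fixed short packet length. Theorem~\ref{th:mansd} leaves a constant factor between its two conditions. Leaderless networks, in which feedback can travel over the lossy links themselves, are not covered.

\end{document}
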